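# The Prediction Cost of Convex Analytic Losses for Multicategory Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherence function and the negative multinomial log-likelihood are convex and real-analytic, and their classifiers inspect $m-1$ free scores to choose among $m$ classes. We show that this cost cannot be removed by designing a better loss of the same kind. Consider a convex loss, with any number of scores, built by monotone composition from convex analytic functions and $k$ two-way maxima. Assume that its population minimizers form a nonempty compact set and are almost always unique. Let the classifier adaptively make at most $q$ real-valued queries, drawn from any fixed finite-dimensional space of analytic functions of the scores. We prove that Fisher consistency forces $q+k\ge m-1$. The bound is attained when $k=0$ and is tight up to an additive logarithmic term for $0<k<m$. For every finite cost matrix, we also determine the optimal $q$ at $k=0$ up to an additive logarithmic term. The results concern exact consistency and the worst-case number of queries. The lower bound fails if analyticity is weakened to infinite differentiability.

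## 1 Introduction

A margin-based classifier is built in two stages. Training fits a vector of scores by minimizing a convex surrogate loss, and a decoder then turns the scores into a label. Zhang et al. (2009) showed how much smoothing can help in the first stage. They replaced the maximum in the hinge loss of Crammer and Singer (2001) by a soft maximum at temperature $T$. The resulting *coherence function* is Fisher consistent for every $T>0$, although its limit at $T=0$ is not.

When the number $m$ of classes is large, the second stage becomes a bottleneck. Hierarchical softmax (Morin and Bengio, 2005) and probabilistic label trees (Wydmuch et al., 2018) arrange the scores so that a decoder can skip most of them, but following a single path need not find the most probable class. The filter tree (Beygelzimer et al., 2009) is consistent and predicts in logarithmic time, but it is trained through a sequence of dependent problems. It is natural to ask whether a single loss can have the analytic form of the coherence function, remain Fisher consistent, and allow fast prediction.

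We answer this question in the negative, assuming that population minimizers exist, form compact sets and are almost always unique. We count the hard two-way maxima in the loss, which we call *comparisons*, and the real numbers requested by the decoder, which we call *queries*. In the model of Section 2, Fisher consistency requires

$$\text{comparisons in the loss}\;+\;\text{queries by the decoder}\;\ge\; m-1.$$

The number of scores is unrestricted, and so is the computation that the decoder performs on its answers. Below the bound, the decoder fails on a non-null set of class probabilities, so the failure is not confined to exact ties.

In particular, smoothing can raise the cost of consistent prediction exponentially. We exhibit a standard hinge loss that can be decoded with $\lceil\log_2m\rceil$ queries at $T=0$ and needs $m-1$ at every $T>0$. For a general cost matrix, $m-1$ is replaced by a quantity that we call the tie rank.

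Section 2 sets up the model and reviews earlier bounds. Section 3 states the lower bound and its consequences, and Section 4 gives a nearly matching decoder for general costs. Section 5 discusses examples and limitations, and Section 6 concludes. The theorems are proved in the appendices.

## 2 Problem Formulation

Let $\Delta$ be the set of probability vectors $P=(P_1,\dots,P_m)$ with positive entries, where $m\ge2$. We think of $P$ as the vector $P(\mathbf x)$ of class probabilities at an input $\mathbf x$. A classifier chooses an action $a$ from a finite set and pays $L_{ac}$ when the true class is $c$. Writing $L_a$ for a row of the cost matrix, the set of Bayes actions is

$$B(P)=\operatorname*{argmin}_a\,\langle L_a,P\rangle .$$

Ordinary classification has the 0-1 cost $L_{ac}=\mathbb I_{[a\ne c]}$.

### 2.1 Scores and Decoders

The score vector $\mathbf g$ ranges over an open convex set $\mathcal G\subset\mathbb R^d$, where $d$ is arbitrary. An affine constraint, such as the sum-to-zero constraint, is handled by taking coordinates on the constraint set. A surrogate loss $\zeta(\mathbf g,c)$ has conditional risk

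$$\mathcal R(P,\mathbf g)=\sum_{c=1}^mP_c\,\zeta(\mathbf g,c).$$

A *query space* $\mathcal F$ is a finite-dimensional vector space of real-analytic functions on $\mathcal G$. A *$q$-query decoder* chooses $f_1\in\mathcal F$ and receives the exact value $f_1(\mathbf g)$. It then chooses $f_2\in\mathcal F$, and so on, and outputs an action after at most $q$ answers. Each choice may be an arbitrary function of the earlier answers.

This model is generous to the decoder. A single query can return one score, any linear combination of scores, or the estimated probability of any set of classes under an analytic link. All of our upper bounds use only linear queries from a fixed finite list.

**Definition 1** *A loss is* regular *if the minimizers of $\mathcal R(P,\cdot)$ form a nonempty compact set for every $P\in\Delta$, and a single point for Lebesgue-almost every $P$. A decoder is* Fisher consistent *for the loss if, for every $P\in\Delta$, it maps every minimizer into $B(P)$.*

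Zhang et al. (2009) include existence and uniqueness of the minimizer in their definition of Fisher consistency. Regularity is weaker, so that it also admits hinge losses with several minimizers at ties.

### 2.2 Multicategory Losses

The coherence function is

$$\mathcal C(\mathbf g,c)=T\log\Big[1+\sum_{j\ne c}\exp\frac{1+g_j-g_c}{T}\Big],\qquad \sum_jg_j=0. \tag{1}$$

It is convex and real-analytic, as are the logit, exponential, quadratic and hierarchical softmax losses. Hinge-type losses also contain hard maxima, and the next definition counts these.

**Definition 2** *A* loss with $k$ comparisons *has the form*

$$u_i=\max\{M_i(\mathbf g,\mathbf u),N_i(\mathbf g,\mathbf u)\}\quad(i=1,\dots,k),\qquad \zeta(\mathbf g,c)=E_c(\mathbf g,\mathbf u). \tag{2}$$

*Here $M_i,N_i,E_c$ are convex and real-analytic on $\mathcal G\times\mathbb R^k$, and $M_i,N_i$ do not depend on $u_i,\dots,u_k$. Their partial derivatives in $\mathbf u$ are nonnegative on the convex set*

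$$\mathcal D=\{(\mathbf g,\mathbf u): u_i\ge M_i(\mathbf g,\mathbf u),\ u_i\ge N_i(\mathbf g,\mathbf u)\text{ for all }i\}.$$

Such a loss is convex (see Appendix A.1). The count $k$ is a total over all classes, and a shared maximum is counted once. The case $k=0$ consists of all convex real-analytic losses. Hinge and squared hinge terms each use one comparison.

Three earlier lower bounds are close to ours.

Ramaswamy and Agarwal (2016) proved that a convex loss calibrated for the 0-1 cost needs $d\ge m-1$; see also Finocchiaro et al. (2021). This bounds the number of scores that are trained. It does not bound the number that an adaptive decoder inspects, as Corollary 2 will show.

Trauger and Tewari (2025) proved that optimal decoding of strings from next-token probabilities needs exponentially many queries. Their result concerns one representation, the one learned by cross-entropy.

Rabin (1972) showed that finding the largest of $m$ numbers takes $m-1$ sign tests of analytic functions; see Montaña et al. (1994) and Grigoriev et al. (1997) for later treatments. Our decoder receives real values rather than signs and may process them arbitrarily. Moreover, optimal scores need not be analytic in $P$, even when $k=0$, because the Hessian of the risk may be singular.

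## 3 The Tie Rank

### 3.1 Definition

For a nonempty set $A$ of actions, let

$$\operatorname{rk}A=\dim\operatorname{span}\{L_a-L_b:a,b\in A\}.$$

The *tie rank* of the cost matrix is

$$r(L)=\max_{P\in\Delta}\operatorname{rk}B(P).$$

It is the largest number of independent ties that can occur at once among Bayes actions. The same quantity appears in the dimension bound of Ramaswamy and Agarwal (2016) at distributions of full support. For the 0-1 cost, all classes tie at the uniform distribution, and $r(L)=m-1$.

### 3.2 Properties

Our main result says that every independent tie must be paid for by a comparison or by a query.

**Theorem 1** *Let $\zeta$ be a regular loss with $k$ comparisons, and let $\mathcal F$ be any query space. Suppose that $P^\circ\in\Delta$ satisfies*

$$q+k<\operatorname{rk}B(P^\circ).$$

*Then, for every $q$-query decoder and every neighborhood $U\subset\Delta$ of $P^\circ$, the set of $P\in U$ whose minimizer is unique and is decoded outside $B(P)$ is not Lebesgue null.*

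**Corollary 1** *Let $\zeta$ be a regular loss with $k$ comparisons.*

(i) *Every Fisher-consistent $q$-query decoder satisfies $q+k\ge r(L)$.*

(ii) *Suppose that $q+k<\operatorname{rk}B(P^\circ)$ and that $P(X)$ has a positive density near $P^\circ$. Then every measurable $q$-query decoder, deterministic or randomized, has risk strictly above the Bayes risk when applied to the population minimizer.*

Part (i) is immediate. For (ii), Theorem 1 gives positive excess risk for each value of the random seed, and we integrate over the seed.

For ordinary classification the trade-off is nearly exact.

**Theorem 2** *Consider the 0-1 cost.*

(i) *Over all regular convex real-analytic losses and all query spaces, the least $q$ for which a Fisher-consistent $q$-query decoder exists is $m-1$. The coherence function attains it.*

(ii) *For each $1\le k\le m$, some regular loss with $k$ comparisons has a Fisher-consistent decoder with $q=m-k+\lceil\log_2k\rceil$.*

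To see the role of temperature, take the hinge loss of Lee et al. (2004). After an affine change of scores and a rescaling, this loss and its smoothed version are

$$\zeta_0(\mathbf g,c)=\sum_{j\ne c}[g_j]_+,\qquad \zeta_T(\mathbf g,c)=\sum_{j\ne c}T\log\big(1+e^{g_j/T}\big),\qquad\sum_jg_j=1. \tag{3}$$

**Corollary 2** *For the 0-1 cost, $\zeta_0$ has a Fisher-consistent decoder with $\lceil\log_2m\rceil$ queries. For every $T>0$, each Fisher-consistent decoder for $\zeta_T$ needs at least $m-1$ queries.*

Theorem 1 also applies to any method, convex or not, whose optimal scores are a real-analytic function $G(P)$ on $\Delta$. To see this, apply the theorem to the quadratic loss on $\Delta$, whose minimizer is $P$, with the query space $\{f\circ G:f\in\mathcal F\}$. The quadratic loss also recovers the bound of $m-1$ analytic sign tests for finite decision trees that find a maximum.

## 4 The Decoding Algorithm

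We now approach the lower bound for an arbitrary cost matrix. The idea is to train auxiliary scores that identify a set of small rank containing the Bayes actions. We search for this set by bisection over families of disjoint regions, a device used by Krieg et al. (2024) to recover vectors from continuous measurements.

Put $r=r(L)$, and let $A_1,\dots,A_J$ be the distinct sets $B(P)$ for $P\in\Delta$. Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. For $i=1,\dots,J$ and $j=0,\dots,r$, define

$$F_i(\mathbf p)=\prod_{a\in A_i,\ b\notin A_i}\psi(\langle L_b-L_a,\mathbf p\rangle),\qquad \Phi_j=\sum_{i:\operatorname{rk}A_i=j}F_i,\qquad \Psi_j=\sum_{i:\operatorname{rk}A_i=j}i\,F_i .$$

The scores are $\mathbf g=(\mathbf p,\mathbf y,\mathbf y')\in\Delta\times\mathbb R^{r+1}\times\mathbb R^{r+1}$. With $\boldsymbol\delta_c$ the indicator vector of class $c$, the loss is

$$\zeta(\mathbf g,c)=\|\mathbf p-\boldsymbol\delta_c\|^2+\kappa\sum_{j=0}^r\Big[\log\cosh\big(y_j-\tilde\Phi_j(\mathbf p)\big)+\log\cosh\big(y'_j-\tilde\Psi_j(\mathbf p)\big)\Big]. \tag{4}$$

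Here $\kappa>0$ is small, and $\tilde\Phi_j,\tilde\Psi_j$ are analytic approximations of $\Phi_j,\Psi_j$ specified in Appendix C.

> **Algorithm 1** TieSearch$(\mathbf p,\mathbf y,\mathbf y')$
>
> 1. Start with the indices $\{0,\dots,r\}$. Until one index $j$ remains, split the current set as evenly as possible, query the difference between the two sums of $\mathbf y$, and keep a part with the larger sum.
> 2. Query $y_j$ and $y_j'$, and let $i$ be the integer nearest to $y_j'/y_j$.
> 3. Query $\langle D,\mathbf p\rangle$ for each $D$ in a basis of $\operatorname{span}\{L_a-L_b:a,b\in A_i\}$.
> 4. Output an action in $A_i$ that minimizes $\langle L_a,\mathbf p\rangle$.

**Theorem 3** *Let $L$ be any finite cost matrix, $r=r(L)$ and $h=\lceil\log_2(r+1)\rceil$.*

(i) *There is a convex real-analytic loss with unique minimizers for which Algorithm 1 is Fisher consistent and makes at most $r+h+2$ queries.*

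(ii) *There is a convex $C^\infty$ loss with unique minimizers that has a Fisher-consistent decoder making at most $h+2$ queries.*

Thus the optimal number of queries for regular convex analytic losses lies between $r$ and $r+h+2$. Part (ii) shows that differentiability alone, even of all orders, does not imply Theorem 1.

## 5 Examples and Limitations

Table 1 lists several costs. In the first four rows the tie rank is attained at the uniform distribution. In the last row, a positive distribution has at most two medians.

Table 1: Tie ranks of some common costs.

| Cost | $r(L)$ |
|---|---|
| 0-1 cost on $m$ classes | $m-1$ |
| Top-$s$ error, $1\le s<m$ | $m-1$ |
| Exact match on strings of $n$ symbols from an alphabet of size $v$ | $v^n-1$ |
| Hamming cost on $n$ bits | $n$ |
| Absolute error on $m$ ordered classes | $1$ |

The third row extends the exact-match case of the bound of Trauger and Tewari (2025) from next-token cross-entropy to every regular convex analytic loss. The last row shows that a large label set is not itself an obstacle, since four queries suffice for every $m$.

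Convexity cannot be dropped from Theorem 1. Let $F(\theta)=|m^{-1}\sum_{l=0}^{m-1}e^{\mathrm il\theta}|^2$, and consider the analytic loss

$$2-F(\theta-2\pi c/m)-\cos m\theta,\qquad \pi/m<\theta<2\pi+\pi/m.$$

The numbers $F(\theta-2\pi c/m)$ are nonnegative and sum to one over $c$. Hence the minimizers are exactly the points $2\pi c/m$ with $c$ most probable, and one query suffices.

The excess risk in Corollary 1 has no positive lower bound that is independent of the loss. As $T\to0$, the minimizers for $\zeta_T$ approach those for $\zeta_0$, and the excess risk of the bisection decoder tends to zero. Randomized polynomial tests can also find a maximum quickly with a small positive probability of error (Ting and Yao, 1994). Finally, our bound concerns the largest number of queries made, and the average can be smaller.

## 6 Conclusion

For regular losses built from convex analytic functions and maxima, Fisher consistency requires the number of comparisons plus the number of queries to reach the tie rank. For the 0-1 cost, the coherence function is therefore optimal in prediction cost among regular convex analytic losses. Within the class studied here, logarithmic prediction requires at least $m-O(\log m)$ hard maxima in the loss. A remaining problem is to quantify the excess risk of a fast decoder in terms of the temperature, or of another measure of analyticity.

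## A Proof of Theorem 1

Put $r=\operatorname{rk}B(P^\circ)$, so that $q+k<r$. Suppose that the failure set in $U$ is null. By adding idle queries, we may assume that the decoder makes exactly $q$.

We perturb $P^\circ$ by $r$ infinitesimals of independent orders. Each query and each comparison constrains at most one independent change of sign. A remaining change of sign produces a second distribution with the same answers and different Bayes actions.

Parity arguments for leading terms come from the literature on Rabin's theorem. Changing signs by a character of the exponent group is the classical Baer–Krull construction (Bochnak et al., 1998).

### A.1 Local coordinates and optimality conditions

Write $B^\circ=B(P^\circ)$. Let $W_0$ be the space of zero-sum vectors orthogonal to all $L_a-L_b$ with $a,b\in B^\circ$. Let $W_1$ be a complement of $W_0$ in the zero-sum vectors. These differences of rows are orthogonal to $P^\circ$, and $\mathbb R^m=\mathbb RP^\circ\oplus W_0\oplus W_1$. Hence $\dim W_1=r$.

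A small translation of $P^\circ$ along $W_0$ leaves $B^\circ$ unchanged. By Fubini's theorem we may therefore assume that, for almost every point of $P^\circ+W_1$ near $P^\circ$, the minimizer is unique and correctly decoded.

The cones

$$\{\boldsymbol\delta\in W_1:\langle L_b-L_a,\boldsymbol\delta\rangle\ge0\text{ for all }b\in B^\circ\},\qquad a\in B^\circ,$$

cover $W_1$ and contain no lines. Choose $a^*$ whose cone has dimension $r$. Take a chain of its faces $\{0\}=C_0\subset\dots\subset C_r$ with $\dim C_i=i$, and choose $\mathbf e_i$ in the relative interior of $C_i$. These vectors form a basis of $W_1$. Put

$$P(\boldsymbol\xi)=P^\circ+\sum_{i=1}^r\xi_i\mathbf e_i,\qquad D_b=L_b-L_{a^*}.$$

For $b\in B^\circ$ with $D_b\ne0$, the numbers $\langle D_b,\mathbf e_i\rangle$ are nonnegative and not all zero. Let $i(b)$ be the first index at which this number is positive. For each $i$, some defining inequality of the cone is tight on $C_{i-1}$ but not on $C_i$. Thus

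$$\text{every }i\in\{1,\dots,r\}\text{ equals }i(b)\text{ for some }b. \tag{5}$$

Let $\mathbf u(\mathbf g)$ be given by (2). If $(\mathbf g,\mathbf u)\in\mathcal D$, the segment joining it to $(\mathbf g,\mathbf u(\mathbf g))$ lies in $\mathcal D$. Integrating the nonnegative partial derivatives along this segment gives $u_i\ge u_i(\mathbf g)$ by induction on $i$, and then $E_c(\mathbf g,\mathbf u)\ge\zeta(\mathbf g,c)$. Consequently $\zeta$ is convex, and $\mathbf g$ minimizes the risk exactly when $(\mathbf g,\mathbf u(\mathbf g))$ minimizes $\sum_cP_cE_c$ over $\mathcal D$. This convex program is strictly feasible, so the Karush–Kuhn–Tucker conditions are necessary and sufficient.

Choose compact convex polytopes $Q'\subset\operatorname{int}Q$ and $Q\subset\mathcal G$, with all minimizers for $P^\circ$ in $\operatorname{int}Q'$. For $\boldsymbol\xi$ in a small open cube $I$ about zero, the risk on $\partial Q'$ exceeds its value at a fixed minimizer for $P^\circ$. By convexity, all minimizers for $P(\boldsymbol\xi)$ then lie in $Q'$.

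Let $\mathbf f$ list a basis of $\mathcal F$. Call $w=(\boldsymbol\xi,\mathbf g,\mathbf y,\mathbf u,\boldsymbol\mu,\boldsymbol\nu)$ a *solution* if $\boldsymbol\xi\in I$, $\mathbf g\in Q$, $\mathbf y=\mathbf f(\mathbf g)$, $\mathbf u=\mathbf u(\mathbf g)$, $\boldsymbol\mu,\boldsymbol\nu\ge0$, and

$$\mu_i(u_i-M_i)=\nu_i(u_i-N_i)=0\qquad(i=1,\dots,k), \tag{6}$$

$$\nabla_{\mathbf g,\mathbf u}\Big[\sum_cP_c(\boldsymbol\xi)E_c+\sum_i\big(\mu_i(M_i-u_i)+\nu_i(N_i-u_i)\big)\Big]=0. \tag{7}$$

For $\boldsymbol\xi\in I$, a vector $\mathbf g$ is a minimizer exactly when it extends to a solution.

Let $I'\subset I$ be the set where the minimizer is unique. Let $Z$ be the set of triples $z=(\boldsymbol\xi,\mathbf g,\mathbf y)$ that come from solutions with $\boldsymbol\xi\in I'$. Every query is a linear form in $z$.

### A.2 Replacing the decoder by a first-order statement

The structure $\mathbb R_{\rm an}$ is the ordered real field together with all *restricted analytic functions*: power series convergent near a unit cube, restricted to that cube. A set is *definable* if it is described by a first-order formula in this structure. An analytic function restricted to a compact polytope in its domain is definable. Hence the set of solutions, $I'$ and $Z$ are definable.

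This structure is o-minimal (van den Dries et al., 1994). We use the following standard consequences, which also hold in its elementary extensions (van den Dries, 1998, Chapters 3, 4 and 7).

- A definable set is a finite union of $C^1$ cells, defined over the same parameters, on each of which a given definable function is $C^1$. A cell of dimension $s$ projects injectively onto an open set in $s$ of its coordinates.
- Dimension and finiteness are first-order conditions on the parameters of a definable family.
- A definable scalar function on a nonempty definable set $X$ has only finitely many fibers of dimension $\dim X$.

We set $\dim\emptyset=-\infty$. Since $I\setminus I'$ is null, $\dim(I\setminus I')<r$ and $\dim Z=r$.

A *section* is a nonempty subset of $Z$ cut out by finitely many affine equations. Call a section $X$ *$0$-solvable* if, for some action $a$,

$$\dim\{z\in X:a\notin B(P(\boldsymbol\xi))\}<\dim X .$$

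Call $X$ *$(j+1)$-solvable* if there is a linear form $\ell$ whose fibers $X_v=X\cap\{\ell=v\}$ have two properties:

- every fiber of dimension $\dim X$ is $j$-solvable;
- all but finitely many fibers of dimension $\dim X-1$ are $j$-solvable.

By induction, $j$-solvability is a first-order condition on the coefficients of the equations of $X$.

**Lemma 1** *The set $Z$ is $q$-solvable.*

*Proof.* Let $\mathcal H^s$ denote Hausdorff outer measure. The map $\boldsymbol\xi\mapsto z$ is $C^1$ on each of finitely many cells. Hence the decoder fails on an $\mathcal H^r$-null subset of $Z$.

It suffices to show that a section $X$ of dimension $s$ is $j$-solvable whenever some procedure with $j$ linear queries fails only on an $\mathcal H^s$-null subset of $X$. For $j=0$ the output is constant. The failure set is then definable and null, so its dimension is less than $s$.

For the induction step, let $\ell$ be the first query. Every fiber of dimension $s$ satisfies the induction hypothesis. If $s\ge1$, Eilenberg's inequality (Federer, 1969, 2.10.25) shows that an $\mathcal H^s$-null set meets almost every level set of $\ell$ in an $\mathcal H^{s-1}$-null set. Thus the values $v$ for which $X_v$ has dimension $s-1$ and is not $(j-1)$-solvable form a null subset of $\mathbb R$. This subset is definable, hence finite. ∎

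### A.3 Fields of series

Fix real numbers $0<\alpha_1<\dots<\alpha_r$ that are linearly independent over $\mathbb Q$, and let $V$ be their rational span. For a rational subspace $\Lambda\subset V$, let $K(\Lambda)$ consist of the formal series $\sum_\gamma c_\gamma t^\gamma$ with real coefficients such that:

- the exponents that occur lie in a finitely generated subgroup of $\Lambda$;
- only finitely many of them lie below any given bound.

Write $K=K(V)$, and note that $K(0)=\mathbb R$. The least exponent of a nonzero series is its *order*, denoted $\operatorname{ord}$, and $\operatorname{ord}0=\infty$. The sign of a series is the sign of its leading coefficient. A series of positive order is *infinitesimal*. Limits are understood in the sense that the order of the error tends to infinity.

An analytic function is evaluated at a real point plus an infinitesimal vector by substitution into its Taylor series. Each $K(\Lambda)$ is closed under this operation. By the binomial series it is also closed under inverses and under roots of positive elements.

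We use the following theorem of van den Dries et al. (1994, Section 2). The Hahn field of real series with well-ordered support in a divisible ordered group, with analytic functions interpreted in this way, is an elementary extension of $\mathbb R_{\rm an}$. After inverses and $n$th roots are added to the language, its theory has quantifier elimination and a universal axiomatization.

It follows that $\mathbb R\subset K(\Lambda)\subset K$ are elementary inclusions. That is, *a first-order statement with parameters in a smaller field holds there if and only if it holds in the larger field.* From now on we interpret solutions, sections and Bayes sets over $K$.

**Lemma 2** *Let $v\in K\setminus K(\Lambda)$. There are $\beta\in V\setminus\Lambda$ and an automorphism $\theta$ of the structure $K$ such that $\theta$ fixes $K(\Lambda)$ pointwise, preserves leading terms, and satisfies $\theta(v)\in K(\Lambda+\mathbb Q\beta)$. If a group contains the exponents of $v$ and of a series $e$, it contains those of $\theta(e)$.*

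*Proof.* Collect in $v_0$ the terms of $v$ with exponents in $\Lambda$. Then

$$v=v_0+ct^\beta(1+\epsilon),\qquad c\ne0,\quad\beta\notin\Lambda,\quad\operatorname{ord}\epsilon>0 .$$

Choose a $\mathbb Q$-linear map $\lambda:V\to\mathbb Q$ with $\lambda(\Lambda)=0$ and $\lambda(\beta)=1$. Define

$$\eta\Big(\sum c_\gamma t^\gamma\Big)=\sum c_\gamma t^\gamma(1+\epsilon)^{\lambda(\gamma)} .$$

This is a continuous $\mathbb R$-algebra homomorphism, and

$$\operatorname{ord}(\eta(e)-e)\ge\operatorname{ord}e+\operatorname{ord}\epsilon .$$

It therefore preserves leading terms and has the inverse $\theta=\sum_{n\ge0}(\mathrm{id}-\eta)^n$. Both maps preserve signs and, by continuity, commute with Taylor substitution. So they are automorphisms of the structure.

The map $\eta$ fixes $K(\Lambda)$ and sends $v_0+ct^\beta$ to $v$. Finally, the exponents of $\theta(e)$ lie in the group generated by those of $e$ and $\epsilon$. ∎

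The next lemma is a case of the valuation inequality (van den Dries and Speissegger, 2000). We include a direct proof.

**Lemma 3** *Suppose that $Y$ is definable over $K(\Lambda)$ and contains a point having coordinates of orders $\alpha_1,\dots,\alpha_r$. Then $\dim Y\ge r-\dim\Lambda$.*

*Proof.* The point $z$ lies in a cell defined over $K(\Lambda)$, of dimension $s\le\dim Y$. Each point of this cell is determined by $s$ of its coordinates. Apply Lemma 2 to these coordinates in turn, skipping any that already lie in the current subfield.

We obtain an automorphism $\theta$ that fixes $K(\Lambda)$ and preserves leading terms. The $s$ chosen coordinates of $\theta(z)$ lie in some $K(\Lambda')$ with $\Lambda\subset\Lambda'$ and $\dim\Lambda'\le\dim\Lambda+s$.

The point $\theta(z)$ is the only point of the cell with these coordinates. Since $K(\Lambda')\subset K$ is elementary, all coordinates of $\theta(z)$ lie in $K(\Lambda')$. Hence every $\alpha_i$ belongs to $\Lambda'$, and $r\le\dim\Lambda+s$. ∎

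For a subgroup $\Gamma\subset V$ and a homomorphism $\chi:\Gamma\to\{\pm1\}$, define

$$\sigma_\chi\Big(\sum c_\gamma t^\gamma\Big)=\sum\chi(\gamma)c_\gamma t^\gamma$$

on series with exponents in $\Gamma$. This is an $\mathbb R$-algebra homomorphism that preserves orders, so it commutes with Taylor substitution. It preserves analytic equations, but it may reverse inequalities.

One condition per comparison is enough to protect the inequalities that matter. For a solution $w$, let $s_i(w)$ be the first nonzero entry of the list

$$M_i-N_i,\qquad\mu_i\nu_i,\qquad1,$$

and put $\gamma_i(w)=\operatorname{ord}s_i(w)$.

**Lemma 4** *Let $w$ be a solution with infinitesimal $\boldsymbol\xi$ and with all exponents in $\Gamma$. If $\chi(\gamma_i(w))=1$ for $i=1,\dots,k$, then $w'=\sigma_\chi(w)$ is a solution.*

*Proof.* The vector $\boldsymbol\xi'$ is infinitesimal, so it lies in $I$. Since $\mathbf g\in Q'$ and $\mathbf g'-\mathbf g$ is infinitesimal, $\mathbf g'\in Q$. Equations (6), (7) and $\mathbf y=\mathbf f(\mathbf g)$ are preserved.

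If $M_i\ne N_i$, the sign of their difference is preserved by assumption. If they are equal, they remain equal. Hence $\mathbf u'=\mathbf u(\mathbf g')$, and $(\mathbf g',\mathbf u')\in\mathcal D$.

It remains to check the signs of the multipliers. If $\mu_i\nu_i\ne0$, then (6) gives $M_i=N_i$, so $s_i=\mu_i\nu_i$ and its sign is preserved. In all cases, therefore, $\mu_i'\nu_i'\ge0$. The $u_i$-component of (7) at $w'$ is

$$\mu_i'+\nu_i'=\sum_cP_c(\boldsymbol\xi')\,\partial_{u_i}E_c+\sum_{j>i}\big(\mu_j'\,\partial_{u_i}M_j+\nu_j'\,\partial_{u_i}N_j\big).$$

All the derivatives here are nonnegative. Downward induction on $i$ gives $\mu_i'+\nu_i'\ge0$, and hence $\mu_i',\nu_i'\ge0$. ∎

### A.4 Two distributions with the same answers

**The initial point.** Put $\boldsymbol\xi=(t^{\alpha_1},\dots,t^{\alpha_r})$. Lemma 3, applied to $I\setminus I'$, shows that $\boldsymbol\xi\in I'$. Let $\mathbf g$ be its unique minimizer. Let $\Gamma$ be the group generated by the $\alpha_i$ and the exponents of $\mathbf g$. It is finitely generated and has rank $r$.

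The series with exponents in $\Gamma$ form an ordered field. This field contains the entries of $\mathbf f(\mathbf g)$ and $\mathbf u(\mathbf g)$, and the coefficients of (6) and (7) viewed as linear equations in $(\boldsymbol\mu,\boldsymbol\nu)$. By Fourier–Motzkin elimination, nonnegative multipliers can be chosen in the same field. We obtain a solution $w_0$ with exponents in $\Gamma$. Put $\gamma_i=\gamma_i(w_0)\in\Gamma$.

We record a consequence of uniqueness:

$$\text{if }\chi:\Gamma\to\{\pm1\}\text{ is trivial on all }\alpha_i\text{ and all }\gamma_i,\text{ then }\chi\text{ is trivial.} \tag{8}$$

Indeed, by Lemma 4, $\sigma_\chi(w_0)$ is then a solution with the same $\boldsymbol\xi$. Hence $\sigma_\chi(\mathbf g)=\mathbf g$, so $\chi$ is trivial on every generator of $\Gamma$.

**Following the queries.** For $j=0,\dots,q$ we construct a rational subspace $\Lambda_j$, a section $X_j$, and a solution $w_j$ whose triple $z_j$ lies in $X_j$, such that:

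(a) $\dim\Lambda_j\le j$, and the equations of $X_j$ have coefficients in $K(\Lambda_j)$;

(b) $X_j$ is $(q-j)$-solvable and has dimension $r-\dim\Lambda_j$;

(c) the exponents of $w_j$ lie in $\Gamma+\Lambda_j$, its coordinate $\xi_i$ has leading term $t^{\alpha_i}$, and $\gamma_i(w_j)=\gamma_i$.

Start with $\Lambda_0=0$ and $X_0=Z$, using Lemma 1. Suppose that stage $j<q$ is complete. Since $K(\Lambda_j)\subset K$ is elementary, the solvability of $X_j$ is witnessed by a form $\ell$ with coefficients in $K(\Lambda_j)$. Put $v=\ell(z_j)$.

If $v\in K(\Lambda_j)$, Lemma 3 shows that the fiber over $v$ has dimension $\dim X_j$. It is therefore $(q-j-1)$-solvable. Take it as $X_{j+1}$, and keep $\Lambda_j$ and $w_j$.

Otherwise apply Lemma 2 to $v$, and set

$$\Lambda_{j+1}=\Lambda_j+\mathbb Q\beta,\qquad w_{j+1}=\theta(w_j),\qquad X_{j+1}=X_j\cap\{\ell=\theta(v)\}.$$

The automorphism $\theta$ preserves solutions, $X_j$ and $\ell$, so $z_{j+1}\in X_{j+1}$. The exponents of $v$ lie in $\Gamma+\Lambda_j$, and (a) and (c) follow from Lemma 2.

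Lemma 3 gives $\dim X_{j+1}\ge\dim X_j-1$. Consider the values of $\ell$ whose fibers either have dimension $\dim X_j$, or have dimension $\dim X_j-1$ and are not $(q-j-1)$-solvable. They form a finite set definable over $K(\Lambda_j)$, so they all belong to $K(\Lambda_j)$. Since $\theta(v)\notin K(\Lambda_j)$, (b) follows.

**Changing signs.** Write $\Lambda=\Lambda_q$. The group $(\Gamma+\Lambda)/\Lambda$ is finitely generated and torsion-free, of rank

$$r-\dim\Lambda\ge r-q>k .$$

It thus has at least $2^{k+1}$ homomorphisms to $\{\pm1\}$. Hence there is a nontrivial $\chi$ on $\Gamma+\Lambda$ that is trivial on $\Lambda$ and on $\gamma_1,\dots,\gamma_k$. Its restriction to $\Gamma$ is nontrivial, so (8) gives an index $i^*$ with $\chi(\alpha_{i^*})=-1$.

By Lemma 4, $w'=\sigma_\chi(w_q)$ is a solution. Its coordinate $\xi_i'$ has leading term $\chi(\alpha_i)t^{\alpha_i}$, so Lemma 3 again gives $\boldsymbol\xi'\in I'$. The map $\sigma_\chi$ fixes $K(\Lambda)$ and therefore preserves the equations of $X_q$. Thus the triple $z'$ of $w'$ lies in $X_q$.

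Since $X_q$ is $0$-solvable, some action $a$ is Bayes on $X_q$ outside a set of dimension less than $r-\dim\Lambda$. That set is definable over $K(\Lambda)$. By Lemma 3 it contains neither $z_q$ nor $z'$, so $a$ is Bayes at both points.

At either point, an action outside $B^\circ$ is not Bayes, because the perturbation is infinitesimal. For $b\in B^\circ$ with $D_b\ne0$, the sign of

$$\langle D_b,P(\boldsymbol\xi)\rangle=\sum_i\xi_i\langle D_b,\mathbf e_i\rangle$$

is the sign of $\xi_{i(b)}$, since the $\alpha_i$ increase.

At $z_q$ all these signs are positive, which forces $L_a=L_{a^*}$. By (5), some $b$ has $i(b)=i^*$. At $z'$ this action is strictly cheaper than $a^*$, and hence than $a$. This contradiction proves the theorem. ∎

## B Proofs of Theorem 2 and Corollary 2

The lower bound in Theorem 2(i) is Corollary 1. By Theorem 1 of Zhang et al. (2009), the loss (1) has a unique minimizer for each $P\in\Delta$, and its largest coordinates belong to most probable classes. Querying $m-1$ coordinates determines the last one.

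For Theorem 2(ii), use scores $g_1,\dots,g_k$ with sum one, together with $\mathbf p\in\mathbb R^m$. Take the loss

$$\sum_{j\le k,\ j\ne c}[g_j]_++\|\mathbf p-\boldsymbol\delta_c\|^2 ,$$

which has $k$ comparisons. The quadratic part of its risk is minimized only at $\mathbf p=P$. With $P^*=\max_{j\le k}P_j<1$, the other part satisfies

$$\sum_{j\le k}(1-P_j)[g_j]_+\ \ge\ (1-P^*)\sum_{j\le k}[g_j]_+\ \ge\ 1-P^* .$$

Equality holds exactly when $(g_1,\dots,g_k)$ is a probability vector supported on $\{j\le k:P_j=P^*\}$. In particular, the loss is regular.

Bisect $\{1,\dots,k\}$ repeatedly, each time querying the difference of the two sums of $g_j$ and keeping a part with the larger sum. After at most $\lceil\log_2k\rceil$ queries we reach an index $j^*$ with $g_{j^*}>0$, so $P_{j^*}=P^*$. The $m-k$ queries $p_j-p_{j^*}$ for $j>k$ then determine a most probable class. This proves Theorem 2.

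When $k=m$ the vector $\mathbf p$ is not used, which gives the first claim of Corollary 2. For $T>0$, the risk of $\zeta_T$ is analytic and strictly convex. It dominates the risk of $\zeta_0$, so it tends to infinity with $\|\mathbf g\|$ on the constraint set. Its minimizer therefore exists and is unique, and Corollary 1 applies with $k=0$. ∎

## C Proof of Theorem 3

**The auxiliary functions.** Fix $P\in\Delta$. We have $F_i(P)>0$ exactly when every action in $A_i$ is strictly cheaper than every action outside it. The sets with this property are nested, and the smallest is $B(P)$.

Distinct nested sets among the $A_i$ have different ranks. Indeed, suppose that $A_i\subset A_l$ have equal rank and that $A_i=B(P')$. Their row differences span the same space, which is orthogonal to $P'$. All actions in $A_l$ then tie at $P'$, so $A_l=A_i$.

Consequently each sum $\Phi_j(P)$ has at most one nonzero term. If $\Phi_j(P)>0$, then

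$$\Psi_j(P)=i\,\Phi_j(P)\quad\text{for some }A_i\supset B(P)\text{ of rank }j. \tag{9}$$

The least such $j$ gives $A_i=B(P)$. In particular, $S=\sum_j\Phi_j$ is positive on $\Delta$.

**Convexity.** Let $H$ have bounded Hessian, and put $\rho=\log\cosh$. The Hessian of $\rho(y-H(\mathbf p))$ is a positive semidefinite matrix plus the block $-\rho'(y-H(\mathbf p))\nabla^2H$ in the $\mathbf p$ coordinates, and $|\rho'|\le1$. The quadratic term in (4) has Hessian twice the identity in those coordinates.

Hence (4) is convex for small $\kappa>0$ whenever all $\tilde\Phi_j,\tilde\Psi_j$ have bounded Hessians. Its unique population minimizer is

$$\mathbf p=P,\qquad y_j=\tilde\Phi_j(P),\qquad y_j'=\tilde\Psi_j(P).$$

**Part (ii).** Take $\tilde\Phi_j=\Phi_j$ and $\tilde\Psi_j=\Psi_j$. These functions are $C^\infty$ with bounded Hessians, because $\psi,\psi',\psi''$ are bounded. Binary search with the queries $y_0+\dots+y_j$ finds the least $j$ with $y_j>0$ in at most $h$ queries. Two more queries give $y_j'/y_j$, which by (9) identifies $B(P)$.

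**Part (i).** Whitney's approximation theorem (Whitney, 1934) states that a $C^2$ function on an open subset of a Euclidean space can be approximated by a real-analytic function, together with its first two derivatives, to within any positive continuous tolerance.

Put $\tau=2^{-h}/(2J+4)$. We may thus choose analytic $\tilde\Phi_j,\tilde\Psi_j$ on $\Delta$ with bounded Hessians and

$$|\tilde\Phi_j-\Phi_j|\le\tau S,\qquad|\tilde\Psi_j-\Psi_j|\le\tau S .$$

Step 1 of Algorithm 1 makes at most $h$ queries, and each retains at least half of a positive sum. Since $r+1\le2^h$, the selected index satisfies

$$y_j\ge2^{-h}\big(1-(r+1)\tau\big)S\ge(2^{-h}-\tau)S=(2J+3)\tau S .$$

Hence $\Phi_j(P)>0$. For the index $i$ in (9),

$$|y_j'-i\,y_j|\le(J+1)\tau S<y_j/2,$$

so Step 2 recovers $i$. Step 3 makes at most $r$ queries and determines all cost differences within $A_i$. Since $A_i\supset B(P)$, Step 4 returns a Bayes action. ∎
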